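# Counterfactual Explanations and Adversarial Examples Beyond Linear Models: A Sharp Theoretical Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations tell people how to reverse an automated decision, yet they are computed in much the same way as adversarial examples. Pawelczyk et al. bounded the distance between the two for linear scores. In this work, we treat nonlinear scores and show that the comparison is governed by one dimensionless curvature parameter $\rho$. For $\rho\le 1/2$, the counterfactual of Wachter et al. is exactly a Carlini–Wagner solution. This threshold is optimal: beyond it, the worst-case normalized gap is $\sqrt{4\rho^2-1}$, up to a factor of four. Below it, we give two-sided distance bounds for arbitrary hyperparameters, and both sides are attained. In the same range, we prove that every DeepFool iterate is within relative distance $\rho$ of the closest counterfactual, with optimal constant. None of these bounds depends explicitly on the dimension.

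## 1 Introduction

Machine learning models now take part in decisions about credit, employment and bail, and a person who is turned down may ask what would change the outcome. A *counterfactual explanation* answers with a nearby input that the model accepts [2, 5]. An *adversarial example* is also a nearby input with a different prediction, but its purpose is to expose a weakness of the model [3, 4, 6]. It therefore matters whether algorithms for the two tasks return different points.

Pawelczyk et al. [1] made this question quantitative. Their main theorems bound the distance from the score counterfactual explanation (SCFE) of Wachter et al. [2] to the Carlini–Wagner (C&W) and DeepFool examples. The proofs assume a linear score, for which all three methods move along the same line. For neural networks, the bounds are evaluated on a linearization whose error is not controlled.

**Present Work.** We analyze the nonlinear model itself. Let $w$ be the gradient of the score at the input, $\beta$ a Lipschitz constant of the gradient, and $R$ the distance to the target score. Put $\rho=\beta R/\|w\|$.

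First, we show that every SCFE solution is within
$$\frac{\|w\|}{\beta}\sqrt{(4\rho^2-1)_+}$$
of a C&W solution (Theorem 1). This is optimal up to a factor of four for every $\rho$, so $1/2$ is the exact threshold for guaranteed equivalence. Below the threshold, we bound the $\ell_p$ distance from both sides for arbitrary hyperparameters (Theorem 2). For linear scores, this replaces the main inequality of [1] by an identity.

Second, we analyze the full DeepFool iteration. If $\rho\le1/2$ and $r$ is the distance to the decision boundary, every iterate is within $\beta r^2/\|w\|$ of the closest counterfactual (Theorem 3). There is no remainder term, and equality can occur.

Finally, we sharpen the bound of [1] for manifold-based methods and give a version of the comparison for ReLU networks.

## 2 Related Work

Our analysis draws on work about both kinds of perturbation, and on tools from smooth optimization.

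**Adversarial examples.** Curvature is known to control the *length* of the minimal adversarial perturbation [9], and Brau et al. [8] bound the error of root-finding estimates of this length near the boundary. Singla and Feizi [10] observe that the Lagrangian of the closest-point problem is convex for small multipliers, which gives an a posteriori test of optimality. We use their observation as inequality (9). Abdollahpoorrostam et al. [7] give conditions under which DeepFool converges to *some* boundary point, and show empirically that it need not be the closest one. Theorem 3 bounds its distance from the closest one.

**Counterfactual explanations.** Krishna et al. [11] compare the cost of recourse under robust and non-robust models, for linear scores and wide networks. Yueksel [12] uses curvature to study whether a single gradient step gives valid recourse, and to bound the gap between its length and the distance to the boundary. Our results concern the locations of the points returned by different methods.

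**Connections between adversarial examples and counterfactual explanations.** The relation is discussed conceptually in [13, 14]. The closest work to ours is [1]. We know of no earlier extension of its theorems to nonlinear scores with controlled error.

**Tools from optimization.** The radius $\|w\|/(2\beta)$ is that of Polyak's convexity principle [15], which gives duality for smooth problems on small balls. Lemma 1 and the equivalence below the threshold are instances of that phenomenon, although we prove them directly. What we add is the optimality of the threshold for these methods, the size of the gap beyond it, and the distance bounds. DeepFool is Newton's method for one underdetermined equation, for which Kantorovich-type theorems and asymptotic comparisons with the projection are known [17, 18]. The contribution of Theorem 3 is the exact non-asymptotic constant on the whole range $\rho\le1/2$. Its proof uses a known interpolation inequality [16], which we reprove.

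## 3 Preliminaries

**Notation.** The classifier accepts $y\in\mathbb R^d$ when $f(y)\ge0$. Except in Section 4.4, the score $f$ is continuously differentiable. We fix an input $x$ with $f(x)<0$ and $w=\nabla f(x)\ne0$. Unmarked norms are Euclidean, $u_+=\max(u,0)$, and $B_R$ is the closed ball of radius $R$ about $x$.

We call $f$ *$\beta$-smooth* on a ball if $\nabla f$ is $\beta$-Lipschitz there. We take $\beta>0$; linear scores are covered by letting $\beta\downarrow0$. For $s\ge 0$, let $r(s)$ be the distance from $x$ to $\{f\ge s\}$. We assume it is finite for the targets considered.

### 3.1 Counterfactual explanation methods

**SCFE.** Given a target $s\ge0$ and a weight $\lambda>0$, a solution $x_{\rm SCFE}$ is a global minimizer of
$$(f(y)-s)^2+\lambda\|y-x\|^2. \tag{1}$$

**C-CHVAE.** This method [5] encodes $x$ as a latent point $z$. It samples at growing distances from $z$ until a generator $\mathcal G$ maps a sample to an accepted point.

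### 3.2 Adversarial example generation methods

**C&W Attack.** Given a confidence margin $\sigma\ge0$ and a weight $c>0$, a solution $x_{\rm CW}$ is a global minimizer of
$$2c\,(\sigma-f(y))_++\|y-x\|^2. \tag{2}$$
With $\sigma=0$, objectives (1) and (2) are those analyzed in the proofs of [1]. As in those proofs, there is no box constraint.

**DeepFool.** Starting at $x_0=x$, this method iterates
$$x_{k+1}=x_k-\frac{f(x_k)}{\|\nabla f(x_k)\|^2}\nabla f(x_k).$$
We let $x_{\rm DF}$ denote any $x_k$ with $k\ge1$, or the limit, so our results hold for every stopping rule. The customary final rescaling by $1+\eta$ moves the output by a further $\eta\|x_{\rm DF}-x\|$.

**Natural Adversarial Example (NAE).** This attack [6] performs a latent search of the same kind as C-CHVAE.

## 4 Theoretical Analysis

We compare SCFE with C&W (Section 4.1) and with DeepFool (Section 4.2), then C-CHVAE with NAE (Section 4.3). Section 4.4 treats nonsmooth scores. Unless stated otherwise,
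$$R=r(\max(s,\sigma)),\qquad \rho=\beta R/\|w\|.$$

### 4.1 SCFE and C&W

Neither objective has a closed-form solution for general $f$. We first show that both solutions satisfy the same fixed-point equation and differ only in one scalar.

**Lemma 1** (Optimal perturbations). *Let $f$ be $\beta$-smooth on $B_R$ with $\rho\le1/2$. Then the closest point $x^*_\sigma$ of $\{f\ge\sigma\}$ is unique, and so are the solutions of (1) and (2). With $t_\sigma=r(\sigma)/\|\nabla f(x^*_\sigma)\|$, they satisfy*
$$x_{\rm SCFE}=x+t_S\nabla f(x_{\rm SCFE}),\qquad t_S=\frac{s-f(x_{\rm SCFE})}{\lambda},$$
$$x_{\rm CW}=x+t_C\nabla f(x_{\rm CW}),\qquad t_C=\min(c,t_\sigma).$$
*Each of $\beta t_S,\beta t_C,\beta t_\sigma$ is at most $\rho/(1-\rho)$. Moreover, $x_{\rm SCFE}=x_{\rm CW}$ if and only if $t_S=t_C$.*

*Proof sketch.* The scalar $t$ determines the solution of $y=x+t\nabla f(y)$ in $B_R$, and the score increases strictly with $t$. Appendix A.1 has the details.

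**Remark.** The hypothesis can be checked without knowing $R$. Suppose $f$ is $\beta$-smooth on $B_{\|w\|/(2\beta)}$ and
$$\kappa:=\beta\,\frac{\max(s,\sigma)-f(x)}{\|w\|^2}\le\frac38.$$
On that ball, $f(x+uw/\|w\|)\ge f(x)+\|w\|u-\beta u^2/2$. Hence $\rho\le1-\sqrt{1-2\kappa}\le1/2$. For networks with smooth activations, a valid $\beta$ can be computed from the weights [10].

Our first theorem places no restriction on $\rho$.

**Theorem 1** (Equivalence of SCFE and C&W). *Let $\sigma=s$, and let $f$ be $\beta$-smooth on $B_R$. For every $\lambda>0$ and every SCFE solution, there are $c>0$ and a C&W solution such that*
$$\|x_{\rm SCFE}-x_{\rm CW}\|\le\frac{\|w\|}{\beta}\sqrt{(4\rho^2-1)_+}. \tag{3}$$
*If $\rho\le1/2$, the solutions coincide exactly when $c=(s-f(x_{\rm SCFE}))/\lambda$. For every $\rho>1/2$, statement (3) becomes false if its right side is multiplied by a constant smaller than $1/4$.*

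*Proof sketch.* An SCFE solution with multiplier at most $1/\beta$ also solves (2). Otherwise we find a C&W solution with $c=1/\beta$ and show that both points are close to $x+w/(2\beta)$. Appendix A.2 proves the upper bound, and Section 5 proves the lower bound.

In the opposite direction, no regularity is needed.

**Proposition 1.** *Let $\sigma=s$ and let $f$ be arbitrary. A C&W solution is either a closest point of $\{f\ge s\}$, or an SCFE solution for $\lambda=(s-f(x_{\rm CW}))/c$.*

*Proof.* Put $u=s-f(x_{\rm CW})$. If $u\le0$, the first alternative is immediate from (2). If $u>0$, then $(s-f(y))^2\ge2u(s-f(y))_+-u^2$ for all $y$. So for $\lambda=u/c$, objective (1) is at least $\lambda$ times objective (2) minus $u^2$, with equality at $x_{\rm CW}$. ∎

We now allow arbitrary hyperparameters. The distance predicted by linearizing $f$ at $x$ is
$$D=\left|\frac{s-f(x)}{\lambda+\|w\|^2}-\min\Big(c,\frac{\sigma-f(x)}{\|w\|^2}\Big)\right|\,\|w\|.$$

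**Theorem 2** (Difference between SCFE and C&W). *Assume the hypotheses of Lemma 1. Let $p\in[1,\infty]$, and let $\nabla f$ be $\beta_p$-Lipschitz on $B_R$ from $\ell_p$ to $\ell_p$. Then*
$$\frac{|t_S-t_C|\,\|w\|_p}{(1+\beta_pt_S)(1+\beta_pt_C)}\le\|x_{\rm SCFE}-x_{\rm CW}\|_p\le\frac{|t_S-t_C|\,\|w\|_p}{(1-\beta_pt_S)(1-\beta_pt_C)}, \tag{4}$$
*where the upper bound requires $\beta_p\max(t_S,t_C)<1$. Each side is attained by a quadratic score. Furthermore,*
$$\big|\,\|x_{\rm SCFE}-x_{\rm CW}\|-D\,\big|\le\frac{2\rho}{1-\rho}R. \tag{5}$$

*Proof sketch.* Subtracting the two fixed-point equations gives (4). For (5), we compare each solution with its linearized counterpart. Appendix A.4 has the details, and Section 5 gives the cases of equality.

**Remark.** Take $f$ linear, $\sigma=0$ and $m=s-f(x)$. Then (4) says that the distance equals $|t_S-t_C|\|w\|_p$, with $t_S=m/(\lambda+\|w\|^2)$ and $t_C=\min(c,-f(x)/\|w\|^2)$. Theorem 1 of [1] gives the bound
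$$\|m(ww^\top+\lambda I)^{-1}-cI\|_p\,\|w\|_p.$$
The matrix has eigenvalue $t_S-c$ on $w$ and $m/\lambda-c$ on $w^\perp$. Thus, when $t_C=c$, that bound is never smaller than ours, and for $d\ge2$ it diverges as $\lambda\to0$. For larger $c$, the truncation in $t_C$ is necessary. With $d=1$, $f(y)=y-1$, $x=0$, $s=3$, $\lambda=1$ and $c=2$, the displayed bound is $0$, whereas $x_{\rm SCFE}=2$ and $x_{\rm CW}=1$.

### 4.2 SCFE and DeepFool

Here we take $\sigma=0$ and write $r=r(0)$, $x^*=x^*_0$ and $t_0=r/\|\nabla f(x^*)\|$. For nonlinear scores, DeepFool generally misses $x^*$. The following lemma controls its first step.

**Lemma 2** (Linearization error). *Let $f$ be $\beta$-smooth on $B_{\|\delta\|}$, and let $\nabla f(x+\delta)$ be a multiple of $\delta\neq0$. Then*
$$\Big\|\delta-\frac{f(x+\delta)-f(x)}{\|w\|^2}\,w\Big\|\le\frac{\beta\|\delta\|^2}{\|w\|}.$$

*Proof sketch.* The error has one component from the rotation of the gradient and one from the Taylor remainder. An interpolation inequality shows that they cannot both be large. Appendix A.3 has the details.

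The later steps never leave the ball given by this lemma.

**Theorem 3** (Difference between SCFE and DeepFool). *Let $f$ be $\beta$-smooth on $B_{3R/2}$ with $\rho\le1/2$. Then the DeepFool iterates are well defined and converge to a point $x_\infty$ with $f(x_\infty)=0$. They satisfy*
$$\|x_{\rm DF}-x^*\|\le\frac{\beta r^2}{\|w\|},\qquad \|x_\infty-x\|\le r\sqrt{1+\frac{\rho^2}{1-\rho}}. \tag{6}$$
*If $\rho<1/2$, then for every $\lambda>0$,*
$$\|x_{\rm SCFE}-x_{\rm DF}\|\le\frac{\beta r^2}{\|w\|}+\frac{|t_S-t_0|\,\|w\|}{(1-\beta t_S)(1-\beta t_0)}. \tag{7}$$
*If $s=0$, then $\lim_{\lambda\to0}\|x_{\rm SCFE}-x_{\rm DF}\|\le\beta r^2/\|w\|$. The coefficient $1$ of $\beta r^2/\|w\|$ is optimal for every stopping rule.*

*Proof sketch.* We telescope the changes in $\|x_k-x^*\|^2$ and show that the total increase is at most the slack in Lemma 2. Appendix A.5 proves the bounds, and Section 5 proves optimality.

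Thus DeepFool finds the location of the closest counterfactual to relative error $\rho$, and its limit has optimal cost up to relative error $\rho^2$.

### 4.3 Manifold-based methods

As in [1], suppose that C-CHVAE and NAE share an encoder and an $L$-Lipschitz generator $\mathcal G$, and that no features are protected. Suppose they find accepted points $x_{\rm C}$ and $x_{\rm NAE}$ within Euclidean latent radii $r_{\rm C}$ and $r_{\rm NAE}$ of $z$.

**Lemma 3** (Difference between C-CHVAE and NAE). *Let $\varphi=f\circ\mathcal G$ be $\beta$-smooth within distance $\max(r_{\rm C},r_{\rm NAE})$ of $z$, with $\varphi(z)<0$. Let $r_z$ be the distance from $z$ to $\{\varphi\ge0\}$, and suppose $\rho_z=\beta r_z/\|\nabla\varphi(z)\|<1/2$. Then*
$$\|x_{\rm C}-x_{\rm NAE}\|\le L\sqrt{\frac{1-\rho_z}{1-2\rho_z}}\left(\sqrt{r_{\rm C}^2-r_z^2}+\sqrt{r_{\rm NAE}^2-r_z^2}\right).$$

*Proof sketch.* An accepted latent point of nearly minimal cost must lie near the closest one. Appendix A.6 has the details.

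The bound $L(r_{\rm C}+r_{\rm NAE})$ of [1] needs no smoothness, but it is always at least $2Lr_z$. The new bound vanishes as the searches become accurate.

### 4.4 ReLU networks

ReLU scores are not smooth, so we measure their nonlinearity by the oscillation of the gradient. At a kink, DeepFool may use any Clarke subgradient.

**Proposition 2.** *Let $f$ be locally Lipschitz, and differentiable at $x$. Suppose $y\mapsto f(y)-w^\top y$ is $\varepsilon\|w\|$-Lipschitz on $B_{3R}$, with $\varepsilon\le1/4$. Then all solutions satisfy*
$$\big|\,\|x_{\rm SCFE}-x_{\rm CW}\|-D\,\big|\le2\sqrt2\,\varepsilon R,\qquad\big|\,\|x_{\rm SCFE}-x_{\rm DF}\|-D_0\,\big|\le7\varepsilon R,$$
*where $D_0$ is the value of $D$ at $\sigma=0$, $c=\infty$.*

*Proof sketch.* The argument for (5) applies with subgradients, and the DeepFool steps decay geometrically. Appendix A.7 has the details.

## 5 Evaluation on Explicit Models

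We now prove the optimality claims by evaluating the bounds on explicit scores. In each example, $x=0$.

**SCFE vs. C&W beyond the threshold.** Fix $R>1/2$ and put $V=\sqrt{R^2-1/4}$. For $0\le\varepsilon<1$, define
$$P_\varepsilon(u,v)=u-\frac{u^2}2+\frac{v^2}2-\varepsilon\log\cosh v,\qquad M_\varepsilon=\max_{B_R}P_\varepsilon,\qquad f=P_\varepsilon-M_\varepsilon.$$
Take $s=\sigma=0$ and $\lambda=3V^2/8$. Here $\beta=\|w\|=1$. Since $P_\varepsilon$ is strictly convex in $v$, its maximum on $B_R$ is attained only on the boundary. Hence $r(0)=R=\rho$.

First let $\varepsilon=0$. We have
$$P_0=\tfrac14+\tfrac12(u^2+v^2)-(u-\tfrac12)^2,$$
so the maximizers on $B_R$ are $(\frac12,\pm V)$, and $M_0=\frac38+\frac12V^2$. Up to an additive constant, objective (1) equals
$$(M_0-P_0-\lambda)^2+2\lambda(u-\tfrac12)^2.$$
Its minimizers are $(\frac12,\pm V/2)$.

For every $\varepsilon$, all solutions of (1) and (2) lie in $B_R$ (see the start of Appendix A). On $B_R$, we have $P_\varepsilon\to P_0$ uniformly. So as $\varepsilon\to0$, every closest accepted point has $|v|=V+o(1)$, and every SCFE solution has $|v|=V/2+o(1)$.

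Now let $\varepsilon>0$ and let $c>0$ be arbitrary. A C&W solution that is not a closest accepted point has $f<0$, so it locally minimizes $u^2+v^2-2cP_\varepsilon$. If $v\ne0$, the first- and second-order conditions in $v$ give
$$1-\varepsilon\frac{\tanh v}{v}=\frac1c\ge1-\frac{\varepsilon}{\cosh^2v}.$$
This contradicts $\sinh(2v)/(2v)>1$, so $v=0$.

Every C&W solution, for every $c$, is therefore at distance at least
$$V/2-o(1)=\tfrac14\sqrt{4\rho^2-1}-o(1)$$
from every SCFE solution. This proves the last claim of Theorem 1. Since $\kappa=M_\varepsilon\le\frac38+\frac12V^2$ and $V$ can be arbitrarily small, the constant $3/8$ is optimal too.

**SCFE vs. C&W below the threshold.** For $f(y)=f(0)+w^\top y\pm\frac\beta2\|y\|^2$, we have $\beta_p=\beta$ for every $p$. The solution of $y=t\nabla f(y)$ is $tw/(1\mp\beta t)$. So the plus sign gives equality on the right of (4), and the minus sign gives equality on the left.

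**SCFE vs. DeepFool.** Take $s=0$. For $0<\rho\le1/2$, put $C=\sqrt{1-\rho^2}$ and $f(u,v)=(C-\rho v)(u-1)$. Then $w=(C,\rho)$, $\beta=\rho$, $r=1$ and $x^*=(1,0)$. The first iterate is $x_1=(C^2,C\rho)$, so $\|x_1-x^*\|=\rho$. The first bound in (6) is thus attained for every admissible $\rho$.

For later iterates, take $f(u,v)=u(1+\beta v)-1$ with $\beta\le1/2$. Here $x_1=(1,0)$ is a zero of $f$, so $x_{\rm DF}=(1,0)$ under every stopping rule. Also $\|w\|=1$ and $\rho=\beta r\le\beta$. The point $x^*=(u,v)$ is a positive multiple of its gradient $(1+\beta v,\beta u)$. This gives $v>0$ and $\beta r^2=v+2\beta v^2$. Hence $v\le\beta r^2$, and
$$\|x_{\rm DF}-x^*\|\ge v\ge(1-2\rho^2)\,\beta r^2.$$
Letting $\beta\to0$ shows that the coefficient $1$ in Theorem 3 cannot be lowered.

## 6 Conclusion

In this work, we showed that the agreement between counterfactual explanations and adversarial examples extends well beyond linear scores. SCFE solutions are C&W solutions up to the exact threshold $\rho=1/2$, and the worst-case gap then grows as a square root. Up to the same threshold, DeepFool stays within the optimal distance $\beta r^2/\|w\|$ of the closest counterfactual. In this regime, retuning SCFE cannot distinguish its output from that of an attack.

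Our results concern binary scores, Euclidean costs and global minimizers of (1) and (2), and we report no experiments. Several questions remain. *What is the exact constant in (3)? How does DeepFool behave for $\rho>1/2$? Which actionability or causal constraints provably separate recourse from attacks?*

## Appendix Summary

Appendix A contains the full proofs for Section 4, apart from the optimality claims established in Section 5. We prove Lemma 2 before Theorem 2, which uses it.

## A Proofs for Section 4

We translate so that $x=0$. Objectives (1) and (2) are continuous and coercive, so they have minimizers. Comparing with a closest point of score $s$ shows that every SCFE solution lies in $B_{r(s)}$, where $f\le s$. Likewise, every C&W solution lies in $B_{r(\sigma)}$, where $f\le\sigma$.

On a ball where $f$ is $\beta$-smooth, Taylor's inequality reads
$$|f(y)-f(\delta)-\nabla f(\delta)^\top(y-\delta)|\le\tfrac\beta2\|y-\delta\|^2. \tag{8}$$
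Call $(t,\delta)$ *aligned* if $t\ge0$, $\delta\in B_R$ and $\delta=t\nabla f(\delta)$. For an aligned pair, expanding $\|y\|^2$ about $\delta$ and applying (8) gives
$$\|y\|^2-2tf(y)\ge\|\delta\|^2-2tf(\delta)+(1-\beta t)\|y-\delta\|^2. \tag{9}$$
By stationarity, every SCFE solution $\delta$ is aligned with $t=(s-f(\delta))/\lambda$. This $t$ is positive, since $t=0$ would give $\delta=0$ and $f(0)=s$.

### A.1 Proof of Lemma 1

On $B_R$ we have $\|\nabla f\|\ge(1-\rho)\|w\|>0$. Every aligned pair therefore satisfies $\beta t\le\rho/(1-\rho)\le1$.

*The scalar determines the point.* If $(t,\delta)$ and $(t,\delta')$ are aligned, then $\|\delta-\delta'\|\le\beta t\|\delta-\delta'\|$. So $\delta=\delta'$ when $\beta t<1$. When $\beta t=1$, both $\|\nabla f(\delta)\|=\beta\|\delta\|$ and $\|w-\nabla f(\delta)\|$ are at most $\|w\|/2$. This forces $\nabla f(\delta)=w/2$, which again determines $\delta$.

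*The score increases with the scalar.* Let $(t,\delta)$ and $(t',\delta')$ be aligned with $t<t'$. Then $\delta\ne\delta'$, because the gradient does not vanish. Adding (9) for the two pairs gives
$$2(t'-t)\big(f(\delta')-f(\delta)\big)\ge(2-\beta t-\beta t')\|\delta-\delta'\|^2>0.$$

*The solutions.* An SCFE solution is aligned with $\lambda t+f(\delta)=s$. The left side increases strictly with $t$, so the solution is unique.

A closest point of $\{f\ge\sigma\}$ has score $\sigma$ and maximizes $f$ on $B_{r(\sigma)}$. It is therefore aligned, and hence unique. Its scalar is $t_\sigma$.

Let $\delta$ solve (2). If $f(\delta)<\sigma$, stationarity shows that $(c,\delta)$ is aligned, and monotonicity gives $c<t_\sigma$. If $f(\delta)=\sigma$, then $\delta=x^*_\sigma$. Shrinking $\delta$ cannot decrease (2), so $c\nabla f(\delta)^\top\delta\ge\|\delta\|^2$, that is, $c\ge t_\sigma$. In both cases $\delta$ is the unique point aligned with $\min(c,t_\sigma)$.

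The final claim holds because the scalar and the point of an aligned pair determine each other. ∎

### A.2 Proof of Theorem 1

If $\rho\le1/2$, apply Lemma 1. Since $f(x_{\rm SCFE})<s=\sigma$, we have $t_S<t_\sigma$. So $t_C=t_S$ exactly when $c=t_S$.

Now let $\rho>1/2$. Rescale the input and the score so that $\beta=\|w\|=1$ and $R=\rho$. On $B_R$, objective (2) equals $\|y\|^2-2cf(y)$ plus a constant. By (9), any point aligned with some $t\in(0,1]$ is therefore a C&W solution for $c=t$.

Let $\delta$ be an SCFE solution with scalar $t$. We may assume $t>1$. We may also assume $R^2\le1/2$. Otherwise $\sqrt{4R^2-1}>R\ge\|\delta\|$, and (3) holds for small $c$ because $\|x_{\rm CW}\|^2\le2c(s-f(0))$.

The point $\delta$ is nonzero, and it maximizes $f$ on $B_{\|\delta\|}$, since a larger score there would decrease (1). Let $q$ minimize $\psi(y)=\|y\|^2-2f(y)$ on $B_{\|\delta\|}$. The point $\delta$ minimizes $\psi$ on the bounding sphere. It does not minimize $\psi$ on the ball, because
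$$\nabla\psi(\delta)^\top\delta=2(1-1/t)\|\delta\|^2>0.$$
So $q$ is interior, and $q=\nabla f(q)$. Thus $q$ is a C&W solution for $c=1$.

Each $y\in\{\delta,q\}$ is aligned with some $\tau\ge1$. Smoothness gives $\|y/\tau-w\|\le\|y\|$. Squaring,
$$2w^\top y\ge\tau(1-\|y\|^2)+\frac{\|y\|^2}{\tau}=1+(\tau-1)\Big(1-\|y\|^2-\frac{\|y\|^2}{\tau}\Big)\ge1,$$
where the last step uses $\|y\|^2\le1/2$. Hence $\|y-w/2\|^2\le R^2-1/4$ for both points, and $\|\delta-q\|\le\sqrt{4R^2-1}$. ∎

### A.3 Proof of Lemma 2

Rescale so that $\|\delta\|=\|w\|=1$. Write $\nabla f(\delta)=\gamma\delta$, and define
$$C=w^\top\delta,\quad a=\gamma-C,\quad h=\nabla f(\delta)-w,\quad E=f(\delta)-f(0)-C.$$
Then $h^\top\delta=a$ and $\|h\|^2=a^2+1-C^2\le\beta^2$. We may therefore define
$$A=\sqrt{\beta^2-1+C^2},\qquad\text{so that } |a|\le A\le\beta.$$

For $y\in B_1$, bound $f(y)$ from above by (8) at $0$, and from below by (8) at $\delta$. This gives
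$$E\le h^\top(\delta-y)+\tfrac\beta2\big(\|y\|^2+\|y-\delta\|^2\big).$$
Choose $y=\delta/2+h/(2\beta)$, which lies in $B_1$, and repeat the argument for $-f$. We obtain the interpolation inequality
$$\Big|E-\frac a2\Big|\le\frac{\beta^2-\|h\|^2}{4\beta}=\frac{A^2-a^2}{4\beta}. \tag{10}$$
Since $A+|a|\le2\beta$, the right side is at most $(A-|a|)/2$. Hence $|E|\le A/2$.

The error vector $e=(C+E)w-\delta$ now satisfies
$$\|e\|^2=1-C^2+E^2\le\beta^2-\tfrac34A^2,\qquad e^\top\delta=EC-\beta^2+A^2. \tag{11}$$
In particular, $\|e\|\le\beta$. ∎

### A.4 Proof of Theorem 2

Let $\delta=x_{\rm SCFE}$ and $\delta'=x_{\rm CW}$. By Lemma 1,
$$\delta-\delta'-t_S\big(\nabla f(\delta)-\nabla f(\delta')\big)=(t_S-t_C)\nabla f(\delta').$$
Taking norms,
$$(1-\beta_pt_S)\|\delta-\delta'\|_p\le|t_S-t_C|\,\|\nabla f(\delta')\|_p\le(1+\beta_pt_S)\|\delta-\delta'\|_p.$$
Also $\|\nabla f(\delta')-w\|_p\le\beta_pt_C\|\nabla f(\delta')\|_p$, so
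$$(1-\beta_pt_C)\|\nabla f(\delta')\|_p\le\|w\|_p\le(1+\beta_pt_C)\|\nabla f(\delta')\|_p.$$
These two displays give (4).

For (5), let $(t,y)$ be either aligned pair, and put $\tilde t=(f(y)-f(0))/\|w\|^2$. Lemmas 1 and 2 give
$$\|y-tw\|\le\beta t\|y\|\le\frac{\rho R}{1-\rho},\qquad\|y-\tilde tw\|\le\rho R.$$
For each method, its coefficient in the definition of $D$ lies between $t$ and $\tilde t$:

- For SCFE, the coefficient equals $(\lambda t+\|w\|^2\tilde t)/(\lambda+\|w\|^2)$.
- For C&W, we have $t\le c$ and $\tilde t\le(\sigma-f(0))/\|w\|^2$, with equality in at least one of the two.

By convexity of the norm, each solution is within $\rho R/(1-\rho)$ of its coefficient times $w$. The triangle inequality gives (5). ∎

### A.5 Proof of Theorem 3

For (6) it suffices to treat $R=r$. Rescale so that $r=\|w\|=1$ and $\beta=\rho\le1/2$. We use the notation of Appendix A.3 with $\delta=x^*$. Since $x^*$ is aligned, $\gamma=\|\nabla f(x^*)\|\ge1/2$. Thus $C=\gamma-a\ge0$, and
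$$1\ge C\ge\sqrt{3/4+A^2}.$$

Put $e_k=x_k-x^*$, $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $l_k=|f_k|/\|g_k\|$. The vector $e_1$ is the vector $e$ of (11), so
$$\|e_1\|^2\le\rho^2-\tfrac34A^2.$$
Let $U\subseteq B_{3/2}$ be the closed ball of radius $\rho$ about $x^*$. Define
$$\mu=\gamma-\tfrac14\ge\tfrac14,\qquad\theta=1-\frac1{32\mu^2}\ge\tfrac12.$$
On $U$ we have $\|\nabla f\|\ge\gamma-\rho^2\ge\mu$.

**Step 1: telescoping.** Suppose $x_1,\dots,x_k\in U$, and let $1\le j\le k$. Since $f(x^*)=0$, inequality (8) gives $|g_j^\top e_j-f_j|\le\rho^3/2$. Hence
$$\|e_{j+1}\|^2-\|e_j\|^2=\frac{f_j^2-2f_j\,g_j^\top e_j}{\|g_j\|^2}\le\frac{\rho^3|f_j|}{\|g_j\|^2}-l_j^2.$$
For $j\ge2$, inequality (8) also gives $|f_j|\le\rho\, l_{j-1}^2/2$. The first term on the right is then at most $\rho^4l_{j-1}^2/(2\mu^2)\le(1-\theta)l_{j-1}^2$. Summing over $j$,
$$\|e_{k+1}\|^2+\theta\sum_{j=2}^kl_j^2\le\rho^2-\tfrac34A^2+T,\qquad T:=\frac{\rho^3|f_1|-\theta f_1^2}{\|g_1\|^2}. \tag{12}$$
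We will show that $T\le\frac34A^2$.

**Step 2: two bounds on $T$.** Maximizing the numerator over $|f_1|$ gives
$$T\le\frac{\rho^6}{4\theta\mu^2}=\frac{\rho^6}{4\mu^2-1/8}. \tag{13}$$
The numerator also equals $\theta|f_1|(\rho^3/\theta-|f_1|)$, so $\mu^2T\le\rho^3(\rho^3/\theta-|f_1|)_+$. By (8) at $x^*$ and (11),
$$|f_1|\ge-f_1\ge\gamma(\rho^2-A^2-EC)-\rho^3/2.$$
Insert $E\le a/2+A^2/(4\rho)$ from (10). Using $\gamma=C+a$, $C\le1$ and $\rho^3+\rho^2/4\le3/16$, we get
$$\mu^2T\le\rho^3\Lambda_++\tfrac3{16}\gamma A^2,\qquad\Lambda:=\rho^3\Big(\frac1\theta+\frac12\Big)-C\rho^2+a\Big(\frac{\gamma C}2-\rho^2\Big). \tag{14}$$

**Step 3: $T\le\frac34A^2$.** We distinguish three cases.

*Case 1: $\gamma<2/3$.* From $\gamma\ge\sqrt{3/4+A^2}-A$ we get $A>11/48$. Cauchy–Schwarz gives $\sqrt{3/4+A^2}\ge3/4+A/2$, so $2\mu\ge1-A$. By (13) and $\rho^6\le1/64$, it suffices to show that
$$A^2\big((1-A)^2-\tfrac18\big)\ge\tfrac1{48}\qquad\text{for }A\in[\tfrac{11}{48},\tfrac12].$$
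On this interval the left side is a product of positive affine functions. It is therefore log-concave and takes its minimum at an endpoint. The endpoint values are $121\cdot1081/48^4>0.024$ and $1/32$, and both exceed $1/48$.

*Case 2: $\gamma\ge2/3$ and $a\le0$.* Here $\mu\ge5/12$, so $\theta\ge0.82$ and $1/\theta+1/2<1.72<\sqrt3$. Thus $\rho(1/\theta+1/2)\le C$. Also $\gamma C/2\ge\sqrt3/6>\rho^2$. These two facts give $\Lambda\le0$. Since $\gamma\le4(\gamma-\frac14)^2$ for $\gamma\ge2/3$, inequality (14) gives the claim.

*Case 3: $a>0$.* Here $\gamma>\sqrt3/2$, so $\mu^2>0.379$ and $\theta>0.917$. In particular, $3\theta\mu^2>1$ and $1/\theta<1.1$. If $A\ge\rho^3$, the claim follows from (13).

Otherwise $0<a\le A<\rho^3$. Substituting $\gamma=C+a$ and using $C^2/2>\rho^2$, we obtain
$$\Lambda\le-\rho^2\Big(C-\frac{\rho C^2}2+\rho^3-1.6\rho\Big)+\frac{A^2}2.$$
The expression in parentheses increases in $C\in[\sqrt3/2,1]$ and decreases in $\rho\in[0,1/2]$. It is therefore at least $\sqrt3/2-0.8625>0$. Hence $\Lambda\le A^2/2$, and (14) gives $\mu^2T\le(1+3\gamma)A^2/16$. The claim follows because $1+3\gamma\le12(\gamma-\frac14)^2$ for $\gamma\ge\sqrt3/2$.

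**Step 4: conclusion.** By (12) and induction, every $x_k$ with $k\ge1$ lies in $U$, and $\sum_jl_j^2<\infty$. Moreover, $l_{j+1}\le\rho\, l_j^2/(2\mu)\le l_j^2$. The step lengths $l_j$ are therefore summable, and the iterates converge to a zero $x_\infty\in U$ of $f$. This proves the first bound in (6).

Put $e_\infty=x_\infty-x^*$. Inequality (8) gives $2\gamma\,e_\infty^\top x^*\le\rho\|e_\infty\|^2$. Since $\gamma\ge1-\rho$,
$$\|x_\infty\|^2\le1+\Big(1+\frac\rho\gamma\Big)\|e_\infty\|^2\le1+\frac{\rho^2}{1-\rho}.$$
This is the second bound in (6).

We now return to general $s$ and the original scale. By Lemma 1, $x^*$ is the C&W solution for $\sigma=0$ and $c\ge t_0$. So (7) follows from (4), (6) and the triangle inequality. If $s=0$, then $x_{\rm SCFE}\in B_r$ and $f(x_{\rm SCFE})^2\le\lambda r^2$. Every cluster point as $\lambda\to0$ is thus a closest accepted point, and so $x_{\rm SCFE}\to x^*$. ∎

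### A.6 Proof of Lemma 3

Translate so that $z=0$, and apply Lemma 1 to $\varphi$. The closest accepted latent point $z^*$ is aligned with a scalar $t$ satisfying $1-\beta t\ge(1-2\rho_z)/(1-\rho_z)$. Each search returns a latent point $y$ with $\varphi(y)\ge0=\varphi(z^*)$. Inequality (9) then gives
$$(1-\beta t)\|y-z^*\|^2\le\|y\|^2-r_z^2.$$
Apply this to both searches, and use the triangle inequality and the Lipschitz bound on $\mathcal G$. ∎

### A.7 Proof of Proposition 2

Every Clarke subgradient $g$ of $f$ in the interior of $B_{3R}$ satisfies $\|g-w\|\le\varepsilon\|w\|$. At a local minimizer of a locally Lipschitz function, zero is a Clarke subgradient. By the sum and chain rules [19, Section 2.3], each solution $y$ of (1) or (2) therefore has the form $y=tg$ with $g\in\partial f(y)$. For SCFE, $t=(s-f(y))/\lambda\ge0$. For C&W, $t\in[0,c]$, and $t=c$ unless $f(y)=\sigma$.

It follows that $\|y-tw\|\le\varepsilon R/(1-\varepsilon)\le\sqrt2\,\varepsilon R$. Define $\tilde t$ as in Appendix A.4, and consider $y-\tilde tw$. Its component along $w$ has length $|w^\top y-f(y)+f(0)|/\|w\|\le\varepsilon R$. Its orthogonal component has length at most $\|y\|\sin\angle(g,w)\le\varepsilon R$. So $\|y-\tilde tw\|\le\sqrt2\,\varepsilon R$.

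As in Appendix A.4, each solution is then within $\sqrt2\,\varepsilon R$ of its linearized counterpart. This proves the first bound.

For DeepFool, $x_1=-f(0)w/\|w\|^2$ is the linearized solution. Its length satisfies $l_0\le(1+\varepsilon)R$, because $f$ has a zero in $B_R$. While the iterates remain in the interior of $B_{3R}$, we have $|f(x_1)|\le\varepsilon\|w\|l_0$ and $|f(x_{j+1})|\le2\varepsilon\|w\|l_j$, where $l_j=\|x_{j+1}-x_j\|$. Thus
$$l_1\le\frac{\varepsilon\, l_0}{1-\varepsilon},\qquad l_{j+1}\le\frac{2\varepsilon\, l_j}{1-\varepsilon},\qquad\sum_{j\ge1}l_j\le\frac{\varepsilon\, l_0}{1-3\varepsilon}\le5\varepsilon R.$$
By induction, all iterates lie in $B_{5R/2}$, and $\|x_{\rm DF}-x_1\|\le5\varepsilon R$. The second bound follows since $5+\sqrt2<7$. ∎
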